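# How Many Transitions Does a Cell State Code Need? Near-Optimal Bounds for Preserving Mutual Information in Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The cell2state method compresses a parent cell's state into a short code that keeps nearly all of its mutual information with a descendant. Its guarantee assumes that parents fall into $k$ blocks, each with its own transition law. We determine how many independent transitions this task needs, up to logarithmic factors. With $d$ parent states, $m$ descendant states and an allowed loss of $\Delta$ nats, the answer is

$$N^*(d,m,k,\Delta)=\frac d\Delta+\min\left\{\frac{(km)^{3/4}d^{1/4}}{\Delta},\ \frac{(km)^{2/3}d^{1/3}}{\Delta^{4/3}}\right\}.$$

The lower bound applies to every learner whose codebook size is at most a small constant times $d$. It assumes $3\le k\le m$, that $m$ and $d/k$ exceed an absolute constant, and that $\Delta$ is below an absolute constant, which can be taken to be $1$ for large $k$. The upper bound is attained by an exponential-time learner with $k$ codewords. It needs no separation between blocks, spectral gap or lower bound on probabilities. For $m=d$, with $k$ and $d/k$ large, losing at most one bit takes $\widetilde\Theta(dk^{2/3})$ transitions, although the kernel has order $dk$ parameters.

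## 1 Introduction

Lineage barcodes link a cell to its descendants. This suggests defining cell types by prediction: the type of a parent $X$ should say almost as much about a descendant $Y$ as $X$ does.

The Cell2State paper (Anonymous) makes this precise. It embeds parents by a truncated singular value decomposition and then quantizes the embedding. Under a $k$-block model, its Theorem 2 bounds the expected information loss by $\Delta$ once the number of transitions is of order

$$\frac{C^2\kappa^2}{\gamma^2\delta^2}\log\frac{d\log k}{\Delta}.\tag{1}$$

Here $d$ is the number of features, $C$ bounds their squared norm, $\gamma$ is the least eigenvalue of their covariance matrices, $\kappa\ge1$ is a condition number, and $\delta$ is the separation between embedded blocks. For one-hot features on $d$ states we have $C/\gamma\ge d$, so (1) is at least of order $d^2$ at constant separation.

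We ask how far any method can reduce this sample size. One might guess $d\log k$, the description length of the partition, or $dk$, the number of parameters in the kernel. The answer lies strictly between them.

Our contributions are the following.

- **A lower bound (Theorem 1).** In the parameter range given in the abstract, order $N^*$ transitions are necessary, even with a codebook of size proportional to $d$. For one-bit loss, $m=d$ and large $k$, the hard instances have $C/\gamma\le4d$ and $\delta$ bounded below, yet require order $dk^{2/3}$ transitions.
- **An upper bound that matches up to logarithms (Theorem 2).** It holds for every block model with finitely many descendant states, and involves none of $C,\gamma,\kappa,\delta$. It extends to arbitrary parent spaces when the block indicators lie in the span of $d$ known features.
- **A reduction from learning codes to two-sample testing (Lemma 7).** Information lost by a candidate code can be exposed, up to logarithmic factors, as a squared Hellinger distance on only $\widetilde O(km)$ symbols. The reduction uses an expander decomposition of the graph that records which blocks the code confuses.

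Appendix A compares these results with earlier work and credits the techniques we borrow.

## 2 Block Model for Cell Transitions

We observe $N$ independent copies of a pair $(X,Y)$, where $X$ lies in a measurable space $\mathcal X$ and $Y\in[m]$. As in the proofs of the Cell2State paper, each parent has one descendant. Logarithms are natural unless marked otherwise.

**Assumption 1 ($k$-block law).** *There are a map $\Omega^*:\mathcal X\to[k]$ and distributions $p_1,\dots,p_k$ on $[m]$ such that $Y$ has law $p_{\Omega^*(x)}$ given $X=x$.*

The map $\Omega^*$, the distributions $p_a$ and the law of $X$ are all unknown.

**Definition 1.** *An encoder with $L$ codewords is a map $g:\mathcal X\to[L]$. Its loss is*
$$\mathcal L(g)=I(X;Y)-I(g(X);Y)=I(X;Y\mid g(X)).$$

A learner maps the sample to an encoder, possibly at random. A lower bound must restrict $L$, because the identity map has no loss.

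## 3 Sample Complexity of Nearly Lossless Encoding

### 3.1 A lower bound for all learners

**Theorem 1.** *There are absolute constants $c>0$ and $K\ge1/c$ with the following property. Let $k\ge3$, $d\ge Kk$ and $m\ge\max\{k,K\}$. Let $0<\Delta\le1$ if $k\ge K$, and $0<\Delta\le1/3200$ otherwise. Suppose that $N\le cN^*(d,m,k,\Delta)$.*

*Then for every learner with at most $cd$ codewords there is a $k$-block law on $[d]\times[m]$ under which its output $\hat g$ satisfies*
$$\mathbb P\big(\mathcal L(\hat g)>\Delta\big)\ge1/2 .$$
*The law can be chosen so that $\mathbb P(X=x)\ge\frac1{4d}$ and $\mathbb P(Y=y)\ge\frac1{4m}$ for all $x,y$, and $\|p_a-p_b\|_1\ge\Delta/10$ for distinct blocks.*

In the hard instances, parents belong to known groups, and each group has hidden subtypes. Some rare descendant states are reached by only one subtype, so two parents of a group that reach such a state share a subtype. Other descendant states are reached by the whole group and appear about once in the sample. Their accidental coincidences mask the informative ones.

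To compare with (1), take $m=d$ and one-hot features. On these instances $C=1$ and $\gamma\ge1/(4d)$. By Cauchy–Schwarz,
$$\delta^2=\min_{a\ne b}\sum_y\frac{(p_a(y)-p_b(y))^2}{\mathbb P(Y=y)}\ge\frac{\Delta^2}{100}.$$
Now take $k$ proportional to $d$. Any one-bit guarantee stated in terms of $C/\gamma$ and $\delta$ alone, for at most $cd$ codewords, must require order $(C/\gamma)^{5/3}$ transitions at constant $\delta$. We do not claim that $\kappa$ is bounded on these instances.

### 3.2 Learning a code by testing

Give each parent $X$ a *stand-in* $\tilde X$, drawn afresh from the parents with the same codeword under a candidate $g$. If $g$ is lossless, swapping $X$ and $\tilde X$ preserves the law of $(X,\tilde X,Y)$. We can therefore challenge $g$ with another encoder $g'$, by comparing $(g'(X),Y)$ with $(g'(\tilde X),Y)$.

This comparison alone is too weak. If $g$ misplaces a small fraction $\eta$ of the parents, its loss can be of order $\eta$ while the squared Hellinger distance is of order $\eta^2$. Recording both labels would repair this, but would enlarge the alphabet from $km$ to $k^2m$.

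We instead append a *layer index* $j(g'(X),g'(\tilde X))$ with logarithmically many values. The layers are described by a short list of partitions of $[k]$, so we can afford a union bound over all of them. Algorithm 1 in Appendix B returns an encoder that survives every challenge.

**Runtime.** The algorithm enumerates encoders and partitions, so it takes exponential time.

### 3.3 Information-theoretic analysis

Write $\ell=\log(2km/\Delta)$.

**Theorem 2.** *There is an absolute constant $K'$ with the following property. Let Assumption 1 hold with $k\ge2$, and let $\mathcal G$ be a known finite class of measurable maps $\mathcal X\to[k]$ containing $\Omega^*$. Let $\Delta\in(0,1]$, $q\in(0,1)$ and $\bar d=\log|\mathcal G|+k+\log(1/q)$. If*
$$N\ge K'\ell^8\,N^*(\bar d,m,k,\Delta),$$
*then with probability at least $1-q$, Algorithm 1 returns $\hat g\in\mathcal G$ with $\mathcal L(\hat g)\le\Delta$.*

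Suppose the block indicators lie in a known function space $\mathcal H$ of dimension $d\ge k$. Let $\mathcal G$ consist of all maps to $[k]$ whose level-set indicators lie in $\mathcal H$. Choose $d$ points at which evaluation determines an element of $\mathcal H$. The labels of these points determine a member of $\mathcal G$, so $|\mathcal G|\le k^d$. Hence $O(\ell^9N^*(d,m,k,\Delta))$ transitions suffice for $q=1/3$.

This covers $\mathcal X=[d]$. It also covers the parent features of the Cell2State paper. That paper's appendix assumes that the transition operator maps $\mathcal H$ into itself with rank at least $k$. The image consists of block-constant functions, so it contains all of them.

Combining the two theorems gives the following.

**Corollary 1.** *Take $d,m,k,\Delta$ as in Theorem 1, and let $k\le L\le cd$. Consider the least $N$ for which a learner with $L$ codewords achieves loss at most $\Delta$, with probability at least $2/3$, on every $k$-block law on $[d]\times[m]$. It lies between $cN^*$ and $O(\ell^9N^*)$. For $m=d$, up to a factor $O(\ell^9)$, it equals*
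$$\begin{cases}dk^{2/3}\Delta^{-4/3},&\Delta\ge k^{-1/4},\\ dk^{3/4}\Delta^{-1},&\Delta\le k^{-1/4}.\end{cases}$$

Thus enlarging the codebook from $k$ to $cd$ words saves at most logarithmic factors in the worst case.

## 4 Summary

In finite block models, learning a nearly lossless code can be polynomially easier than estimating the kernel, and polynomially harder than the code's description length suggests. Our results assume exact blocks and independent transitions. The constants are not optimized, and $K$ is very large. We leave open the logarithmic gap and whether a polynomial-time learner can attain $N^*$.

## References

Anonymous. Cell2State: Learning cell state representations from barcoded single-cell gene-expression transitions. Manuscript under double-blind review.

T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, and P. White. Testing closeness of discrete distributions. *J. ACM*, 2013.

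L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.

I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

S. Flammia and R. O'Donnell. Quantum chi-squared tomography and mutual information testing. *Quantum*, 2024.

P. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory*, 2024.

Y. Jedra, J. Lee, A. Proutière, and S.-Y. Yun. Nearly optimal latent state decoding in block MDPs. *AISTATS*, 2023.

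R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. *J. ACM*, 2004.

G. Kumar, Y. Pote, and J. Scarlett. A distribution testing approach to clustering distributions. arXiv:2512.08376, 2025.

J. Sanders, A. Proutière, and S.-Y. Yun. Clustering in block Markov chains. *Ann. Statist.*, 2020.

J. Seyfried, S. Sen, and M. Tomamichel. Testing (conditional) mutual information. *COLT*, 2025. arXiv:2506.03894.

O. Shamir, S. Sabato, and N. Tishby. Learning and generalization with the information bottleneck. *Theoret. Comput. Sci.*, 2010.

A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.

D. Spielman and S.-H. Teng. Spectral sparsification of graphs. *SIAM J. Comput.*, 2011.

Y. Sun, Y. Duan, H. Gong, and M. Wang. Learning low-dimensional state embeddings and metastable clusters from time series data. *NeurIPS*, 2019.

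A. Zhang and M. Wang. Spectral state compression of Markov processes. *IEEE Trans. Inf. Theory*, 2020.

## A Background and Related Works

Cell2state builds on spectral state compression (Sun et al., 2019; Zhang & Wang, 2020). Estimating the kernel to Kullback–Leibler error $\Delta$ takes order $km/\Delta$ samples in the worst case, even when the partition is known. When $km\ge d$, the rate $N^*$ is smaller by a factor of order at least $(km/d)^{1/4}$. Sanders et al. (2020) and Jedra et al. (2023) obtain recovery thresholds in models where the next state also has block structure and the transition probabilities satisfy regularity conditions. Shamir et al. (2010) prove generalization bounds for the information bottleneck without a block assumption.

The closest learning result we know is that of Kumar et al. (2025), which builds on Gerber & Polyanskiy (2024). They exactly recover a constant number of clusters, separated by $\varepsilon$ in total variation, using adaptive sampling. In our notation their bounds contain the term $m^{2/3}d^{1/3}\varepsilon^{-4/3}$, so the exponent $2/3$ already appears for two clusters. We determine the dependence on a growing number of blocks, under information loss and without separation. Exact recovery can be impossible in this setting.

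The closest testing result is that of Seyfried et al. (2025). They show that distinguishing zero mutual information from at least $\Delta$, on alphabets of sizes $d_A\ge d_C$, takes
$$\widetilde\Theta\big(\min\{d_A^{3/4}d_C^{1/4}/\Delta,\ d_A^{2/3}d_C^{1/3}/\Delta^{4/3}\}\big)$$
samples. For $km\ge d$, our learning rate is this expression at $(d_A,d_C)=(km,d)$. Their conditional tester, or that of Canonne et al. (2018), could check a single candidate encoder. Repeating it enough times for a union bound over $k^d$ candidates would cost far more than $N^*$.

Several ingredients are borrowed:

- Masking rare symbols by frequent ones goes back to Batu et al. (2013). We analyze it by the mutual-information method of Diakonikolas & Kane (2016).
- Estimation through pairwise tests follows Le Cam and Birgé (1983).
- Stand-ins are drawn as in the queue construction of Seyfried et al. (2025).
- Lemma 5 is the standard layered expander decomposition (Kannan et al., 2004; Spielman & Teng, 2011).
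- Lemma 8 gives a high-confidence form of the Hellinger closeness bounds of Diakonikolas & Kane (2016) and Daskalakis et al. (2018). For total variation, see Diakonikolas et al. (2021).

## B Algorithm Details

Set
$$n=\frac N{26},\qquad \eta=\frac{\Delta}{64\ell},\qquad J=\lceil\log_2(1/\eta)\rceil,\qquad D=Jkm,$$
$$\Lambda=\log\frac{6|\mathcal G|^2k^{kJ}2^k}{q},\qquad t_0=K_0\Big(\sqrt{\min\{D,n\}\Lambda}+\Lambda\Big),$$
where $K_0$ is the constant of Lemma 8.

A *layering* is a list $\mathcal P=(P_1,\dots,P_J)$ of partitions of $[k]$. Let $j(a,b)$ be the least $j$ for which $a$ and $b$ share a part of $P_j$, or $J+1$ if there is none. This function is symmetric.

**Algorithm 1.**

1. Draw independent $N_0\sim\mathrm{Poi}(4n)$ and $N_1\sim\mathrm{Poi}(9n)$. If $N_0+N_1>N$, return any member of $\mathcal G$.
2. Call the first $N_0$ transitions *test pairs*, and give each an independent uniform mark in $\{1,2,3,4\}$. The parents of the next $N_1$ transitions form the *pool*.
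3. For each $g\in\mathcal G$ and each codeword, match the $i$-th test pair having that codeword to the $i$-th pool element $\tilde X$ having that codeword. Let $B(g)$ be the set of codewords for which the pool does not run out.
4. For each $g,g'\in\mathcal G$ and each layering, keep the test pairs with $g(X)\in B(g)$ and $j=j(g'(X),g'(\tilde X))\le J$. Record $(j,g'(X),Y)$ for marks 1 and 2, and $(j,g'(\tilde X),Y)$ for marks 3 and 4. With $n_z^{(i)}$ the number of records equal to $z$ with mark $i$, compute
$$S=\sum_z\Big(\sqrt{n_z^{(1)}}-\sqrt{n_z^{(3)}}\Big)\Big(\sqrt{n_z^{(2)}}-\sqrt{n_z^{(4)}}\Big).\tag{2}$$
5. Reject $g$ if $S>t_0$ for some $g'$ and some layering. Return an unrejected encoder, or any member of $\mathcal G$ if all are rejected.

## C Proof of Theorems

### C.1 Conventions and the hard instances

Write $H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. Besides the usual Chernoff and Bernstein inequalities, we use two known facts.

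- **(F1)** For probability vectors, $\mathrm{KL}(p\|p')\le(2+\log\|p/p'\|_\infty)H^2(p,p')$ (Flammia & O'Donnell, 2024, Proposition 2.12).
- **(F2)** Let $w\ge0$ be symmetric weights on a finite set $V$, with degrees $\pi(a)=\sum_bw(a,b)$. Call $w$ a *$\psi$-expander* if $w(S,V\setminus S)\ge\psi\min\{\pi(S),\pi(V\setminus S)\}$ for all $S\subseteq V$. Cheeger's inequality (Sinclair & Jerrum, 1989) then gives, for every function $v$ with $\pi$-weighted mean $v_0$,
$$\psi^2\sum_a\pi(a)(v_a-v_0)^2\le\sum_{a,b}w(a,b)(v_a-v_b)^2 .$$

**The hard instances.** In the setting of Theorem 1, put $(R,t)=(\lceil e^{36}\rceil,32)$ if $k\ge K$, and $(R,t)=(2,1/100)$ otherwise. We choose $c$ small in terms of these two pairs, and then $K$ large. Define
$$\varepsilon=\frac{32\Delta}{t}\in[\Delta,1],\qquad s=\Big\lfloor\frac{k-1}R\Big\rfloor,\qquad d_0=sR\Big\lfloor\frac d{2sR}\Big\rfloor\in\Big[\frac d4,\frac d2\Big],$$
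$$m_0=m-s\ge\frac m2,\qquad D_0=sm_0\in\Big[\frac{km}{6R},km\Big],\qquad \lambda=\frac{N\varepsilon}{D_0},\qquad \alpha=\min\Big\{\frac12,\frac N{D_0}\Big\}.$$

Divide $d_0$ *active* parent states into $s$ fixed groups of equal size. Choose a colouring $\sigma$ of the active states by $[R]$, uniformly among those that use all colours equally often in each group. Reserve one *signature* descendant state for each group, and call the other $m_0$ descendant states *probes*.

Define a random nonnegative $d\times m$ matrix $M$ as follows, with unspecified entries equal to zero.

- In an inactive row, every entry is $4N/(dm)$.
- In an active row, the entry at the signature of its group is $N/d_0$.
- Each pair $(u,y)$ of a group and a probe receives a type, independently of the other pairs and of $\sigma$. With probability $\alpha$ it is *heavy*, and $M_{xy}=s/d_0$ for all $x$ in group $u$. Otherwise it is *light* and receives a uniform colour, and $M_{xy}=\lambda sR/d_0$ for the $x$ in group $u$ of that colour.

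A heavy pair has total mass $1$, and a light pair has total mass $\lambda$. Let $Z=\sum_{x,y}M_{xy}$, so that $Z\ge3N$. The law $M/Z$ has at most $sR+1\le k$ blocks.

Call $M$ *regular* if every group has at most $2N/s$ heavy pairs, and between $m_0/(4R)$ and $2m_0/R$ light pairs of each colour. In that case:

- each active row has light mass between $N\varepsilon/(4d_0)$ and $2N\varepsilon/d_0$;
- each active row has total mass between $N/d_0$ and $5N/d_0$;
- $Z\le8N$.

Finally, let $U$ be the group of $X$, and let $\mathsf H_0$ denote entropy when $X$ is uniform on the active states. For a fixed colouring $\sigma$ and encoder $g$, put $h(\sigma,g)=\mathsf H_0(U,\sigma_X\mid g(X))$.

### C.2 Lemmas

Lemmas 1–3 serve the lower bound. The first shows that a code with small loss must reveal the colours.

**Lemma 1.** *If $M$ is regular, every encoder satisfies $\mathcal L(g)\ge\varepsilon h(\sigma,g)/32$ under $M/Z$.*

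*Proof.* For a finite measure $\mu$, let $I_\mu$ and $\mathsf H_\mu$ denote information and entropy under the normalized measure, multiplied by the total mass. By the chain rule, $I_\mu(V;Y\mid W)$ cannot increase when $\mu$ is restricted to an event determined by $(V,W)$ or by $(Y,W)$. Also, $\mathsf H_\mu(V\mid W)$ is nondecreasing in $\mu$, since its partial derivatives are $\log(\mu(w)/\mu(v,w))\ge0$.

Let $\mu$ be $M$ restricted to the active rows, and let $W=g(X)$. Then
$$Z\mathcal L(g)\ge I_\mu(X;Y\mid W)=I_\mu(U;Y\mid W)+I_\mu(X;Y\mid W,U).$$
Restrict the first term to signatures, where $Y$ determines $U$. It is then at least $N\,\mathsf H_0(U\mid W)$. Restrict the second to light pairs, where $(U,Y)$ determines $\sigma_X$. By monotonicity it is at least $(N\varepsilon/4)\,\mathsf H_0(\sigma_X\mid W,U)$. Add these bounds and use $Z\le8N$. □

**Lemma 2.** *For a fixed $g$ with at most $d_0/(10R)$ codewords, $\mathbb P_\sigma(h(\sigma,g)\le t)\le e^{-d_0/10}$.*

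*Proof.* There are at least $(R!)^{d_0/R}$ balanced colourings.

First let $R=2$ and $h\le1/100$. In each cell of $g$, take the most frequent value of $(U,\sigma_X)$. A distribution of entropy $x$ has an atom of mass at least $e^{-x}$. By Jensen's inequality, these values therefore cover at least $e^{-h}d_0\ge0.99d_0$ active states. So $\sigma$ differs in at most $d_0/100$ places from a colouring that is constant on cells. This leaves at most $2^{d_0/20}e^{0.06d_0}\le e^{0.1d_0}$ possibilities, out of at least $2^{d_0/2}\ge e^{0.3d_0}$.

Now let $R=\lceil e^{36}\rceil$. Suppose a cell has $n\ge1$ active states, of which $n_u$ lie in group $u$ and $n_{u\tau}$ also have colour $\tau$. Then $e^{-d_0h}$ is the product over cells of
$$\prod_{u:n_u>0}\Big(\frac{n_u}n\Big)^{n_u}\prod_\tau\Big(\frac{n_{u\tau}}{n_u}\Big)^{n_{u\tau}}.$$
Sum the inner product over all colourings of the $n_u$ states. Each histogram contributes at most one, so the sum is at most
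$$\binom{n_u+R-1}{n_u}\le\Big(\frac{e(n_u+R)}{n_u}\Big)^{n_u}.$$
The cell's factor thus sums to at most $(e(1+R/n))^n\le e^{n+R}$. Summing over all colourings gives $\sum_\sigma e^{-d_0h(\sigma,g)}\le e^{2d_0}$. Hence at most $e^{34d_0}$ colourings have $h\le32$, whereas at least $(R/e)^{d_0}\ge e^{35d_0}$ are balanced. □

Next we bound what the data reveal about the colours.

**Lemma 3.** *Given $M$, let $\mathbf N$ be a matrix of independent $\mathrm{Poi}(M_{xy})$ counts. If $N\le cN^*$ and $c$ is small enough, then $I(\sigma;\mathbf N)\le d_0/80$.*

*Proof.* The counts in inactive rows and signature columns are independent of $\sigma$ and of the remaining counts. The count vectors of the $D_0$ group–probe pairs are independent given $\sigma$. So $I(\sigma;\mathbf N)$ is at most the sum of their individual informations about $\sigma$.

Represent one pair's data by its total count $i$ and a randomly ordered list of its $i$ parents. The count has law
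$$r_i=\alpha\frac{e^{-1}}{i!}+(1-\alpha)\frac{e^{-\lambda}\lambda^i}{i!},$$
which does not depend on $\sigma$. Let $\beta_i$ be the probability that the pair is light, given $i$. Take as reference the law with the same count distribution and with parents drawn independently and uniformly from the group. Given $\sigma$ and $i\ge1$, the likelihood ratio is
$$1-\beta_i+\beta_iR^{i-1}\mathbf 1\{\text{all }i\text{ parents have the same colour}\}.$$

The information is at most the average divergence from this reference. Under the reference, the indicator has mean $R^{1-i}$. By convexity, the divergence given $i$ is at most $\beta_i(i-1)\log R$. Since $\sum_ir_i\beta_i\,i\le\lambda$,
$$I(\sigma;\mathbf N)\le D_0\lambda\log R=N\varepsilon\log R.\tag{3}$$

The divergence given $i$ is also at most the chi-squared divergence $\beta_i^2(R^{i-1}-1)$, which vanishes for $i=1$. We have $r_i\beta_i\le\lambda^i/i!$ and $r_i\ge\alpha/(e\,i!)$. Therefore, if $R\lambda^2\le1$,
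$$I(\sigma;\mathbf N)\le\frac{eD_0}{\alpha R}\sum_{i\ge2}\frac{(R\lambda^2)^i}{i!}\le\frac{2RD_0\lambda^4}\alpha=2R\max\Big\{\frac{2N^4\varepsilon^4}{D_0^3},\frac{N^3\varepsilon^4}{D_0^2}\Big\}.\tag{4}$$

If $km\le d$, then $N^*\le2d/\Delta$, and (3) is $O(cd)$.

If $km>d$, both terms of the minimum in $N^*$ are at least $d/\Delta$, so $N$ is at most $2c$ times each of them. This gives
$$N^4\Delta^4\le(2c)^4(km)^3d,\qquad N^3\Delta^4\le(2c)^3(km)^2d .$$
Then $\lambda=O(c)$, so (4) applies for small $c$ and is $O(c^3d)$. The implied constants depend only on $(R,t)$, which proves the claim. □

The remaining lemmas serve the upper bound, with the parameters of Appendix B. Fix $g:\mathcal X\to[k]$ and let $W=g(X)$. Given $W$, let $\tilde X$ have the conditional law of $X$ and be independent of $(X,Y)$. Write $A=\Omega^*(X)$ and $\tilde A=\Omega^*(\tilde X)$.

**Lemma 4.** *If $\mathcal L(g)>\Delta$, then $\mathbb E\,H^2(p_A,p_{\tilde A})\ge8\eta$.*

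*Proof.* Let $\bar p_W=\mathbb E[p_A\mid W]$, so that $\mathcal L(g)=\mathbb E\,\mathrm{KL}(p_A\|\bar p_W)$. If $\omega=\mathbb P(A=a\mid W)>0$, then $p_a\le\bar p_W/\omega$.

Given $W$, each label with $\omega<(\Delta/2k)^2$ contributes at most $\omega\log(1/\omega)\le\sqrt\omega\le\Delta/(2k)$. Together these labels contribute at most $\Delta/2$. For the other labels, (F1) gives $\mathrm{KL}(p_a\|\bar p_W)\le4\ell H^2(p_a,\bar p_W)$. Convexity of $H^2$ now yields $\Delta/2\le4\ell\,\mathbb EH^2(p_A,p_{\tilde A})$. □

**Lemma 5.** *Let $w\ge0$ be symmetric on $[k]^2$ with total mass at most one, and let $\psi=1/(2\log_2k)$. There is a layering for which the weights $w_j(a,b)=w(a,b)\mathbf 1\{j(a,b)=j\}$ satisfy:*

1. *$w_{J+1}$ has total mass at most $2^{-J}$;*
2. *for $j\le J$, $w_j$ is a $\psi$-expander on each part of $P_j$.*

*Proof.* Suppose $P_1,\dots,P_{j-1}$ have been chosen. Let $w'$ be the unassigned weight, with degrees $\pi'$ and total mass $z$. If $z=0$, take any partition. Otherwise choose $P_j$ to minimize
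$$\mathrm{cut}(P)-\psi\sum_{V\in P}\pi'(V)\log_2\frac z{\pi'(V)},$$
where $\mathrm{cut}(P)$ is the $w'$-mass of ordered pairs in different parts.

The trivial partition has value zero, so $\mathrm{cut}(P_j)\le\psi z\log_2k=z/2$. This proves the first claim.

Splitting a part $V$ into $S$ and $V\setminus S$ raises the cut by $2w'(S,V\setminus S)$. It raises the sum by at least $2\min\{\pi'(S),\pi'(V\setminus S)\}$, because binary entropy in bits is at least $2\min\{x,1-x\}$. Minimality gives the expansion inequality with degrees $\pi'$. These dominate the degrees of $w_j$, and $w_j=w'$ on $V\times V$. □

On an expander, averaging a function over neighbours must move it in Hellinger distance.

**Lemma 6.** *Let $w$ be a $\psi$-expander with $0<\psi\le1$ and positive degrees $\pi$. Let $(Tf)_a=\sum_bw(a,b)f_b/\pi(a)$. If $f>0$ and $\log(\max f/\min f)\le\rho$, then*
$$\mathcal E:=\sum_{a,b}w(a,b)\big(\sqrt{f_a}-\sqrt{f_b}\big)^2\le\frac{2(2+\rho)^2}{\psi^2}\sum_a\pi(a)\Big(\sqrt{f_a}-\sqrt{(Tf)_a}\Big)^2 .$$

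*Proof.* Norms and inner products are weighted by $\pi$. Let $v=\sqrt f$, with weighted mean $v_0$. Put $F=2\log(v/v_0)$ and $r=v-\sqrt{Tf}$. Then $|F|\le\rho$ and $f-Tf=r(2v-r)$.

The inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ and the symmetry of $w$ give
$$4\mathcal E\le\sum_{a,b}w(a,b)(f_a-f_b)(F_a-F_b)=2\langle f-Tf,F\rangle\le4\|r\|\,\|vF\|+2\rho\|r\|^2 .$$

Where $v\le v_0$, we have $v\log(v_0/v)\le v_0-v$. Where $v\ge v_0$, we have
$$v\log(v/v_0)=(v-v_0)\log(v/v_0)+v_0\log(v/v_0)\le(\rho/2+1)(v-v_0).$$
So $|vF|\le(2+\rho)|v-v_0|$, and (F2) gives $\|vF\|\le(2+\rho)\sqrt{\mathcal E}/\psi$. By the arithmetic–geometric mean inequality,
$$4\mathcal E\le2\mathcal E+2(2+\rho)^2\psi^{-2}\|r\|^2+2\rho\|r\|^2 .$$
Rearrange and use $\rho\le(2+\rho)^2\psi^{-2}$. □

Fix $g,g'$, a layering $\mathcal P$ and a set $B\subseteq[k]$. Write $j=j(g'(X),g'(\tilde X))$. Let $Q$ and $\tilde Q$ be the sub-probability laws of $(j,g'(X),Y)$ and $(j,g'(\tilde X),Y)$ on the event $\{W\in B,\ j\le J\}$. Both live on $D$ symbols.

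**Lemma 7.** *Let $\rho=\log(1+m/\eta)$ and $\theta=\eta\psi^2/(2(2+\rho)^2)$, with $\psi$ as in Lemma 5. Then $\theta\le\eta$ and $1/\theta=O(\ell^5/\Delta)$. Moreover:*

1. *If $g=\Omega^*$, then $Q=\tilde Q$ for all $g',\mathcal P,B$.*
2. *If $\mathcal L(g)>\Delta$ and $\mathbb P(W\notin B)\le\eta$, then $H^2(Q,\tilde Q)\ge\theta$ for $g'=\Omega^*$ and some $\mathcal P$.*

*Proof.* The bounds on $\theta$ follow from its definition. If $g=\Omega^*$, the triples $(X,\tilde X,Y)$ and $(\tilde X,X,Y)$ have the same law. Swapping preserves $W$ and $j$, which proves part 1.

For part 2, apply Lemma 5 to the symmetric weights $w(a,b)=\mathbb P(A=a,\tilde A=b,W\in B)$. Since $H^2\le2$ and $2^{-J}\le\eta$, Lemma 4 gives
$$\sum_{j\le J}\sum_{a,b}w_j(a,b)H^2(p_a,p_b)\ge8\eta-2\eta-2\eta=4\eta .$$

Put $f^y_a=p_a(y)+\eta/m$. Each difference $\sqrt{f_a^y}-\sqrt{p_a(y)}$ lies in $[0,\sqrt{\eta/m}]$, so
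$$H^2(p_a,p_b)\le2\sum_y\Big(\sqrt{f_a^y}-\sqrt{f_b^y}\Big)^2+2\eta .$$
Consequently
$$\sum_{j\le J}\sum_y\sum_{a,b}w_j(a,b)\Big(\sqrt{f_a^y}-\sqrt{f_b^y}\Big)^2\ge\eta.\tag{5}$$

Let $\pi_j$ and $T_j$ be the degrees and averaging operator of $w_j$, omitting vertices of degree zero. Given $(X,\tilde X)$, the descendant has law $p_A$. Hence
$$Q(j,a,y)=\pi_j(a)\,p_a(y),\qquad\tilde Q(j,a,y)=\pi_j(a)\,\big(T_jp_\cdot(y)\big)_a .$$
Adding $\eta/m$ to two nonnegative numbers brings their square roots closer. Therefore
$$H^2(Q,\tilde Q)\ge\sum_{j\le J}\sum_{y,a}\pi_j(a)\Big(\sqrt{f^y_a}-\sqrt{(T_jf^y)_a}\Big)^2 .$$
Apply Lemma 6 for each $y$ on each part of each $P_j$, and use (5). □

The last lemma tests $Q$ against $\tilde Q$ with exponentially small error.

**Lemma 8.** *Let $Q,\tilde Q$ be sub-probability vectors on $D$ symbols. Let the counts in (2) be independent Poisson variables, with means $nQ(z)$ for marks 1, 2 and $n\tilde Q(z)$ for marks 3, 4. Put $G=nH^2(Q,\tilde Q)$. Then $\mathbb ES=0$ if $Q=\tilde Q$, and in general*
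$$\mathbb ES\ge\frac{G^2}{4D+2G}.$$
*For an absolute constant $K_0$ and every $\Lambda>0$, with probability at least $1-4e^{-\Lambda}$,*
$$|S-\mathbb ES|\le\tfrac12\mathbb ES+K_0\Big(\sqrt{\min\{D,n\}\Lambda}+\Lambda\Big).$$

*Proof.* Write $\lambda_z=nQ(z)$ and $\tilde\lambda_z=n\tilde Q(z)$. The two factors in the $z$-th term of $S$ are independent and identically distributed. Write them as $b_z+\zeta_z$ and $b_z+\zeta_z'$, with $\zeta_z,\zeta_z'$ centred. Then $\mathbb ES=\sum_zb_z^2$, which vanishes if $Q=\tilde Q$.

For $V\sim\mathrm{Poi}(\lambda)$, Jensen's inequality gives
$$\frac{d}{d\lambda}\mathbb E\sqrt V=\mathbb E\big[\sqrt{V+1}-\sqrt V\big]\ge\mathbb E\frac1{2\sqrt{V+1}}\ge\frac1{2\sqrt{1+\lambda}} .$$
Thus $|b_z|\ge|(1+\lambda_z)^{1/2}-(1+\tilde\lambda_z)^{1/2}|$. Put $G_z=(\lambda_z^{1/2}-\tilde\lambda_z^{1/2})^2$ and $u_z=(\lambda_z^{1/2}+\tilde\lambda_z^{1/2})^2\ge G_z$. Then
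$$b_z^2\ge\frac{G_zu_z}{4+2u_z}\ge\frac{G_z^2}{4+2G_z}.$$
The last expression is convex in $G_z$, and $\sum_zG_z=G$. This proves the bound on the mean.

For concentration, use the Poisson Chernoff bound together with $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$. This gives $\mathbb P(|\sqrt V-\sqrt\lambda|\ge x)\le2e^{-x^2}$, so $\mathbb E|\sqrt V-\sqrt\lambda|^i\le(K_1i)^{i/2}$ for integers $i\ge2$. For $\lambda\le1$ we also have
$$\mathbb EV^{i/2}=\lambda\,\mathbb E(V+1)^{i/2-1}\le\lambda(K_2i)^{i/2}.$$
After centring and subtracting, these bounds yield
$$\mathbb E|\zeta_z|^i\le\nu_z(K_3i)^{i/2},\qquad\nu_z=\min\{1,\lambda_z+\tilde\lambda_z\},$$
where $K_1,K_2,K_3$ are absolute. Now decompose
$$S-\mathbb ES=\sum_zb_z(\zeta_z+\zeta_z')+\sum_z\zeta_z\zeta_z' .$$

The first sum is sub-Gaussian with variance proxy $O(\mathbb ES)$. Except with probability $2e^{-\Lambda}$, its absolute value is $O(\sqrt{\Lambda\,\mathbb ES})$, which is at most $\frac12\mathbb ES+O(\Lambda)$.

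In the second sum, $\mathbb E|\zeta_z\zeta'_z|^i\le\nu_z\,i!\,(eK_3)^i$ and $\sum_z\nu_z\le\min\{D,2n\}$. By Bernstein's inequality, its absolute value is $O(\sqrt{\min\{D,n\}\Lambda}+\Lambda)$ except with probability $2e^{-\Lambda}$. □

### C.3 Proof of Theorem 1

*Proof.* A learner can ignore samples, so we may assume $N=\lfloor cN^*\rfloor\ge cN^*/2$. Since $N^*\ge km^{2/3}$ and $s\le k/2$, we have $N/s\ge cm^{2/3}$. Chernoff bounds and $sR\le m$ give, for large $K$,
$$\mathbb P(M\text{ is not regular})\le me^{-cm^{2/3}/3}+2me^{-m/(32R)}\le1/10 .$$

Generate $\mathbf N$ as in Lemma 3 and list its points in random order. Given $M$ and their number, the points are independent draws from $M/Z$. Since $Z\ge3N$, there are fewer than $N$ points with probability at most $e^{-N/2}\le1/10$. Run the learner on the first $N$ points, and output a constant encoder if there are too few.

Let $E$ be the event $h(\sigma,\hat g)\le t$. Take $c\le1/(40R)$, so that $cd\le d_0/(10R)$. By Lemma 2, $E$ has probability at most $e^{-d_0/10}$ under the product of the laws of $\sigma$ and $\hat g$. Data processing for relative entropy and Lemma 3 give
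$$\frac{d_0}{10}\,\mathbb P(E)\le I(\sigma;\hat g)+\log2\le\frac{d_0}{80}+\log 2 .$$
Thus $\mathbb P(E)\le1/4$ for large $K$.

With probability at least $0.55$, the matrix is regular, there are enough points, and $E$ fails. Lemma 1 then gives $\mathcal L(\hat g)>\varepsilon t/32=\Delta$. By averaging, some fixed regular $M$ makes the learner fail with probability at least $1/2$ on $N$ independent draws from $M/Z$.

It remains to check the stated properties of this law. Every row has mass at least $2N/d$, every column has mass at least $2N/m$, and $Z\le8N$. This gives the bounds on the marginals.

Each active block puts probability at least $\varepsilon/20$ on its own light probes, where the other blocks of its group put none. It also puts probability at least $1/5$ on its signature, where blocks outside its group put at most $1/m\le1/10$. So distinct blocks are at $\ell_1$ distance at least $\varepsilon/10\ge\Delta/10$. □

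### C.4 Proof of Theorem 2

*Proof.* We have $D=O(\ell km)$, $\Lambda=O(\ell^2\bar d)$ and $1/\theta=O(\ell^5/\Delta)$. For any prescribed absolute constant $K_4\ge1$, a large enough $K'$ therefore ensures
$$n\ge K_4\left(\frac\Lambda\theta+\min\Big\{\frac{D^{3/4}\Lambda^{1/4}}\theta,\ \frac{D^{2/3}\Lambda^{1/3}}{\theta^{4/3}}\Big\}\right).\tag{6}$$
In particular $n\ge n\eta\ge\Lambda$. Considering the cases $D\le\Lambda$ and $D>\Lambda$ separately gives
$$t_0+\sqrt{Dt_0}=O\big(\Lambda+D^{1/2}\min\{D,n\}^{1/4}\Lambda^{1/4}\big).$$
By (6), $n\theta$ exceeds any fixed multiple of this quantity once $K_4$ is large. Hence
$$\frac{(n\theta)^2}{4D+2n\theta}>4t_0 .\tag{7}$$

For the analysis, extend the sample to an infinite independent sequence and let the pool continue indefinitely. Almost surely every test pair then has a stand-in. For fixed $g$, the resulting triples $(X,\tilde X,Y)$ are independent, with the law defined before Lemma 4.

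For each fixed tuple $(g,g',\mathcal P,B)$, compute (2) from these triples, with $B$ in place of $B(g)$. By Poisson thinning, Lemma 8 applies to this statistic. When $N_0+N_1\le N$, the algorithm's statistic is the one indexed by $B=B(g)$. There are at most $|\mathcal G|^2k^{kJ}2^k$ tuples.

We exclude three events.

1. Some tuple has $|S-\mathbb ES|>\frac12\mathbb ES+t_0$. By Lemma 8 and the choice of $\Lambda$, this has probability at most $2q/3$.
2. $N_0+N_1>N$. This has probability at most $e^{-13n/3}\le q/6$.
3. For some $g$, the codewords outside $B(g)$ have total probability greater than $\eta$. On a fixed set of codewords of probability $\beta>\eta$, the numbers of test pairs and of elements of the actual pool are independent variables $V_0\sim\mathrm{Poi}(4n\beta)$ and $V_1\sim\mathrm{Poi}(9n\beta)$. If all these codewords run out, then $V_0>V_1$, and
$$\mathbb P(V_0>V_1)\le\mathbb E(3/2)^{V_0-V_1}=e^{-n\beta}\le e^{-\Lambda}.$$
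A union bound over $g$ and the set gives probability at most $q/6$.

Suppose none of these events occurs. By Lemma 7(1), every statistic for $g=\Omega^*$ has mean zero and is therefore at most $t_0$. So $\Omega^*$ is not rejected.

Now let $\mathcal L(g)>\Delta$. Lemma 7(2), applied to the realized set $B(g)$, supplies a tuple with $H^2(Q,\tilde Q)\ge\theta$. By Lemma 8 and (7), its statistic has mean greater than $4t_0$, so it exceeds $t_0$. Thus $g$ is rejected.

With probability at least $1-q$, some encoder survives and every survivor has loss at most $\Delta$. □
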